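# Time-Invariant Distributions and Time-Varying Mechanisms in Dynamic Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Dynamic Causal Network generates a stationary distribution. Can its mechanisms be taken to be the same at all times? We prove that this always holds on a given graph if and only if every variable has finite dynamic time span. Every other graph generates a stationary, strictly positive distribution that no periodic mechanisms can reproduce, whatever edges are added. We then show that the hidden variation can reach the causal effects. On one fixed graph with three variables per time slice, a constant transition matrix can force the effect of an action to follow any prescribed bounded polynomial dynamical system. As a consequence, sharp bounds on causal effects are not computable on this graph.

## 1 Introduction

Dynamic Causal Networks (DCN) were introduced by Blondel, Arias and Gavaldà [1] to reason about interventions on systems that evolve in time. A DCN repeats one causal graph at every time step, and its unobserved confounders may link different time slices. The distance in time that a chain of confounders can reach is called the *dynamic time span*. The complete identification algorithms of [1] assume that it is finite for the intervened variables.

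Two things can be time-invariant in such a model. One is the observed distribution, described in [1] by a constant transition matrix. The other is the set of mechanisms, and this is what allows today's experiment to predict tomorrow's. The authors of [1] interpret the first as saying that the laws of the system do not change, while noting that the generating functions may depend on time. Mechanisms can of course change without leaving a trace in the data. We ask whether they may *have to*: can data that look the same at all times prove that the mechanisms behind them are not the same? Averaging a model over time shifts does not settle the question, because the random shift would be a new confounder of all time slices.

Work on identification takes one position or the other as an assumption. Jahn, Karnik and Schulman [2] let the mechanisms vary freely, whereas Rabel and Runge [3] start from their symmetries. It is well known that constant mechanisms need not give stationary data [4]. Our question goes in the opposite direction.

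The closest result we know is by William et al. [5]. They exhibit a symmetric distribution on three pairwise confounded variables that has causal explanations, but no symmetric one, and they ask whether there are symmetries and scenarios for which this cannot happen. We give a complete answer for time translation. In probability theory, stationary finitely dependent processes are known that are not local functions of an i.i.d. sequence [6, 7]. Our counterexample has to do more. It must have a time-varying explanation, and it must defeat models of any period that also feed observed values back into the system.

As a running example, consider a road managed by a control room. The state of the control room ($Z$) determines the signal plan of the day ($X$), which affects the travel delay ($Y$). The delay is reported back to the control room. Unobserved weather fronts last two days and so confound consecutive delays. This gives the graph

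$$G^*:\qquad Z_t\to X_t\to Y_t,\qquad Z_t\to Z_{t+1}\leftarrow Y_t,\qquad Y_t\leftrightarrow Y_{t+1}.$$

We will see that an aperiodic Markov chain on $(Z,X,Y)$ can prove that the effect of a signal plan is different on one day of every week, without revealing which day.

The results of this paper are the following.

- If all dynamic time spans are finite, every stationary distribution generated on the graph is generated by time-invariant mechanisms (Theorem 1).
- This fails on every other graph, even if we allow any period and any additional edges (Theorem 2).
- On $G^*$, the sequences of causal effects compatible with a constant transition matrix can be made to match exactly the orbits of any bounded polynomial dynamical system (Theorem 3).
- On $G^*$, sharp bounds on an effect cannot be approximated by any algorithm, and the existence of periodic mechanisms is undecidable (Theorem 4). On finite graphs, by contrast, sharp bounds are the optima of polynomial programs [8].

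## 2 Previous Definitions and Results

### 2.1 Dynamic Causal Networks

A DCN graph $G$ has finitely many *metavariables*, each giving one observed variable for every time $t\in\mathbb Z$. The directed and bidirected edges between these variables are invariant under time shifts and have bounded lags. Directed edges form no cycle and never point to the past. We order the variables by time, and by a fixed topological order within each slice, and write $\prec$ for this order.

Each metavariable has a finite domain. There is one unobserved confounder for each bidirected edge and one unobserved noise variable for each observed variable. Unobserved variables take values in arbitrary standard Borel spaces.

A DCN $D$ on $G$ is given by its *mechanisms*: a distribution $\mu_u$ for each unobserved variable $u$, and an equation $V_v=f_v(V_{pa(v)},U)$ for each observed variable $v$. The function $f_v$ reads only the unobserved parents of $v$.

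### 2.2 C-Components and Dynamic Time Span

A *C-component* is a maximal set of variables connected by bidirected edges. The *dynamic time span* of a variable at time $t$ is the supremum of $t'-t$ over the times $t'$ reached by its C-component [1]. We say that $G$ has *finite span* if this is finite for every variable. In particular, $G$ has finite span if no confounder links different slices.

Let $x$ assign values to the observed variables. The equation of $v$ *holds at $x$* if $f_v(x_{pa(v)},U)=x_v$. This is an event concerning $U$ only. For a finite set $S$, let $Q[S](x)$ be the probability, under the product of the $\mu_u$, that the equations of all $v\in S$ hold at $x$ [9].

### 2.3 Positive Operators

We use the following form of the Perron–Frobenius theorem [10, Chapter V, §4]. Let $K$ be a compact operator on a complex $L^2$ space that maps nonnegative functions to nonnegative functions and has spectral radius $r>0$. Then $r$ belongs to the spectrum. Moreover, if $rz$ belongs to the spectrum and $|z|=1$, then so does $rz^j$ for every integer $j$.

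By compactness, the resolvent of $K$ is meromorphic on $\mathbb C\setminus\{0\}$ and only finitely many spectral values have modulus $r$. Hence every such $z$ is a root of unity.

## 3 Time-Invariance of Distributions and of Mechanisms

This section states the two notions that we compare and proves two basic lemmas.

The *date* of an unobserved variable is the time of its earliest child. Let $\mathcal F_t$ be the $\sigma$-field generated by the observed variables of time at most $t$ and the unobserved variables of date at most $t$.

**Definition 1 (Generated distribution).** $D$ *generates* $P$ if there are random variables $V,U$ on a common probability space such that:

1. the unobserved variables are independent, with distributions $\mu_u$;
2. all equations hold almost surely;
3. for every $t$, the unobserved variables of date greater than $t$ are jointly independent of $\mathcal F_t$;
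4. $V$ has distribution $P$.

We do not require the equations to have a unique solution. This strengthens our impossibility results, since the counterexamples we build do have unique solutions.

**Definition 2 (Time-invariance).** $D$ has *period* $p\ge1$ if its functions $f_v$ and distributions $\mu_u$ are unchanged by a shift of $p$ steps. Its mechanisms are *time-invariant* if it has period 1. A distribution is *stationary* if it is unchanged by a shift of one step.

An irreducible aperiodic transition matrix $T$ defines exactly one Markov chain indexed by $\mathbb Z$, and this chain is stationary. We say that $D$ *generates $T$* if it generates this chain.

**Lemma 1 (Confounder paths).** *$G$ has finite span if and only if all its C-components are finite. Otherwise there are $k,\ell\ge1$ and a bidirected path $(w_i)_{i\in\mathbb Z}$ such that $w_{i+k}$ is $w_i$ shifted by $\ell$ steps, and the shifts of the path by $0,\dots,\ell-1$ are disjoint.*

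*Proof.* Finite C-components clearly give finite span. An infinite C-component contains two variables of the same metavariable. Among all bidirected paths joining two such variables take a shortest one, $w_0,\dots,w_k$, oriented so that $w_k$ is $\ell>0$ steps later than $w_0$. By minimality, $w_0,\dots,w_{k-1}$ belong to different metavariables. Repeating this path with period $\ell$ gives the required path, and its variables have infinite span. ∎

The next lemma adapts the factorization of Tian and Pearl [9] to an infinite past. Subscripts such as $C_{\prec v}$ or $C_{\le t}$ restrict a set by order or by time.

**Lemma 2 (Factorization).** *Let $D$ generate $P$, and let $v$ belong to a finite C-component $C$. For $P$-almost every $x$,*

$$P(x_v\mid x_{\prec v})=\frac{Q[C_{\preceq v}](x)}{Q[C_{\prec v}](x)}>0.\tag{1}$$

*Proof.* Take a time $s$ earlier than all members of $C$. Let $I$ be the set of variables that come after slice $s$, up to and including $v$. Condition on $\mathcal F_s$, and let $x$ agree with $V$ up to time $s$. Then $V_I=x_I$ if and only if all equations of $I$ hold at $x$.

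The unobserved parents of $C$ have dates greater than $s$ and enter no equation outside $C$. So the conditional probability of $V_I=x_I$ is $Q[C_{\preceq v}](x)\,R$, where $R$ is the conditional probability that the equations of $I\setminus C$ hold at $x$. For $I\setminus\{v\}$ we obtain $Q[C_{\prec v}](x)\,R$, with the same $R$. Both quantities are almost surely positive at the realized values. Their ratio involves only observed variables, so (1) follows by the tower property. ∎

## 4 Existence of Time-Invariant Mechanisms

We treat finite and infinite spans in turn.

### 4.1 DCNs with Finite Dynamic Time Span

Lemma 2 shows that each finite C-component accounts for its own factors of the distribution. We can therefore copy the mechanisms of one component to all its translates.

**Theorem 1.** *Let $G$ have finite span. If a DCN on $G$ generates a stationary distribution $P$, then so does a DCN on $G$ with time-invariant mechanisms.*

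*Proof.* There are finitely many C-components up to shifts, and no nonzero shift maps one of them to itself. Choose one component from each class and give its mechanisms to all its translates. Each unobserved variable has all its children in a single component, so this defines a DCN $D'$ with time-invariant mechanisms. Write $Q'$ for its factors, $U_C$ for the unobserved parents of a component $C$, and $\mu'_C$ for their product distribution.

Equation (1) holds with $Q'$ on the chosen components, and hence on all components by stationarity. Multiplying, we get for $s<t$ and almost every $x$

$$P(x_{s+1},\dots,x_t\mid x_{\le s})=\prod_C\frac{Q'[C_{\le t}](x)}{Q'[C_{\le s}](x)}.\tag{2}$$

Draw $V$ from $P$. Given $V$, draw the $U_C$ independently, each from $\mu'_C$ conditioned on the equations of $C$ holding at $V$. This event has probability $Q'[C](V)>0$. Conditions 2 and 4 of Definition 1 hold by construction.

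For the other two conditions, fix $s$. Call a component *new* if it lies entirely after time $s$, and *old* otherwise. We claim that the $U_C$ of the new components are independent, have distributions $\mu'_C$, and are independent of $V_{\le s}$ together with the $U_C$ of the old components.

Take finitely many new components, and a time $t>s$ by which they and all old components have ended. Consider a second experiment. Given $V_{\le s}$, draw the $U_C$ independently from $\mu'_C$ conditioned only on the equations of $C_{\le s}$, and then compute slices $s+1,\dots,t$ from the equations of $D'$.

In this experiment each continuation has the probability on the right of (2), so $V_{\le t}$ has the same distribution as before. Given $V_{\le t}$, the $U_C$ are independent and conditioned on the equations of $C_{\le t}$. For components that have ended by time $t$, this also agrees with the first construction. The claim holds in the second experiment because $C_{\le s}$ is empty for new $C$. It therefore holds in the first.

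Letting $s\to-\infty$ gives condition 1. For condition 3 at a time $t$, choose $s$ so early that all old components have ended by $t$. All unobserved variables of date greater than $t$ then belong to new components. Up to null sets, $\mathcal F_t$ is generated by $V_{\le s}$ and the unobserved variables of date at most $t$. Condition 3 now follows from the claim. ∎

If $P$ gives positive probability to every finite configuration, it is the only distribution generated by $D'$. Indeed, (1) then prescribes a Markov chain of finite order with positive transition probabilities.

### 4.2 DCNs with Infinite Dynamic Time Span

Fix $\theta$ with $\cos\theta=3/5$. Since $2\cos\theta$ is not an algebraic integer, $\theta/\pi$ is irrational. We build confounders whose distributions rotate by $\theta$ at each step, in such a way that only differences of angles are observable.

For $i\in\mathbb Z$ and $u\in\{0,1,2\}$, put $h_i(u)=2+\cos(i\theta+2\pi u/3)$. Then $h_i\ge1$ and

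$$\sum_u h_i(u)h_j(u)=12+\tfrac32\cos((j-i)\theta).\tag{3}$$

Let the variables $U_i$ be independent, with $\Pr(U_i=u)=\frac2{27}h_i(u)^2$. These probabilities sum to one by (3). Define bits $\chi_i$ as follows. If $U_{i-1}\ne U_i$, then $\chi_i=0$. If $U_{i-1}=U_i=u$, then $\chi_i=1$ with probability $1/(h_{i-1}(u)h_i(u))$, using independent noise.

**Lemma 3 (Hidden clock).** *The process $\chi$ is stationary, gives positive probability to every finite word, and satisfies*

$$\Pr(\chi_{i+1}=\dots=\chi_{i+n}=1)=\Big(\frac2{27}\Big)^n\,\frac{8+\cos n\theta}{9}.\tag{4}$$

*Proof.* The event requires $U_i=\dots=U_{i+n}$, so its probability is

$$\sum_u\Big(\frac2{27}\Big)^{n+1}\frac{\prod_{j=i}^{i+n}h_j(u)^2}{\prod_{j=i+1}^{i+n}h_{j-1}(u)h_j(u)}=\Big(\frac2{27}\Big)^{n+1}\sum_u h_i(u)h_{i+n}(u).$$

Now (3) gives (4). The maximal intervals of a finite set of indices use disjoint unobserved variables. The probability that $\chi$ equals 1 on the set is thus a product of terms (4), and is invariant under shifts. These probabilities determine the distribution by inclusion–exclusion, so $\chi$ is stationary.

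Finally, any word can be obtained by taking $U_i=U_{i-1}$ where it has a one and $U_i\ne U_{i-1}$ where it has a zero. ∎

We next show that periodic mechanisms cannot produce the irrational frequency in (4). For functions of finite Markov chains this type of obstruction is classical [11, 12]. Here the confounders have arbitrary domains, and their independence supplies compactness in place of finiteness. Directed edges are of no help, because during a run of ones they carry no information.

**Lemma 4 (Runs under periodic mechanisms).** *Let a DCN of period $p$ generate $P$, and let $L$ be a positive multiple of $p$ that is at least as large as every lag. Let $a_m$ be the probability that all observed variables in slices $1,\dots,(m+1)L$ equal 1. Suppose that for all large $m$*

$$a_m=\rho^m\sum_{j=1}^n c_jz_j^m,$$

*where $\rho>0$, all $c_j\neq0$, and the $z_j$ are distinct numbers of modulus 1. Then every $z_j$ is a root of unity.*

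*Proof.* Let block $m$ consist of slices $mL+1,\dots,(m+1)L$, and let $W_m$ collect the unobserved variables dated in it. The $W_m$ are i.i.d., with some distribution $\nu$.

If block $m-1$ is all ones, then whether block $m$ is all ones is decided by a function $k(W_{m-1},W_m)\in\{0,1\}$ that does not depend on $m$. Let $K$ be the integral operator with kernel $k$ on $L^2(\nu)$. It is positive and Hilbert–Schmidt, hence compact. Let $\alpha(w)$ be the probability that block 0 is all ones given $W_0=w$. Conditions 1 and 3 of Definition 1 give $a_m=\langle\alpha,K^m1\rangle$.

Divide $K$ by $\rho$ and put $\beta=K^{m_0}1$ for a large $m_0$. After multiplying the $c_j$ by nonzero constants, we have

$$\langle\alpha,K^m\beta\rangle=\sum_j c_jz_j^m\qquad(m\ge0).\tag{5}$$

We first discard irrelevant values of $W_m$. Let

$$S_1=\bigcup_{i\ge0}\{(K^*)^i\alpha>0\},\qquad S_2=\bigcup_{j\ge0}\{K^j\beta>0\}.$$

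The kernel vanishes almost everywhere on $S_1\times S_1^c$ and on $S_2^c\times S_2$. Restricting the space to $S_1\cap S_2$ therefore changes neither (5) nor the values of $(K^*)^i\alpha$ and $K^j\beta$ on that set. So we may assume that $S_1$ and $S_2$ are both the whole space.

Summing (5) for large $|z|$ and continuing meromorphically gives

$$\langle\alpha,(z-K)^{-1}\beta\rangle=\sum_j\frac{c_j}{z-z_j}\qquad(z\ne0).\tag{6}$$

Hence every $z_j$ is in the spectrum, and the spectral radius $r$ is at least 1. By Section 2.3, $r$ is a pole of the resolvent, of some order $q$. The operator

$$\Pi=\lim_{z\downarrow r}(z-r)^q(z-K)^{-1}$$

is positive and nonzero, and satisfies $K\Pi=\Pi K=r\Pi$.

Suppose that $\langle\alpha,\Pi\beta\rangle=0$. Then $\langle(K^*)^i\alpha,\Pi K^j\beta\rangle=0$ for all $i,j$. Since $S_1$ is the whole space, $\Pi K^j\beta=0$ for all $j$. By positivity, $\Pi$ vanishes on every function whose modulus is bounded by a finite positive combination of the $K^j\beta$. These functions are dense because $S_2$ is the whole space. So $\Pi=0$, a contradiction.

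Thus (6) has a pole at $r$, which forces $r=1$. By Section 2.3, the $z_j$ are roots of unity. ∎

**Theorem 2.** *Suppose that $G$ does not have finite span. Then some DCN on $G$ with binary observed variables generates a stationary distribution $P$ such that:*

1. *every finite configuration has positive probability;*
2. *no DCN with periodic mechanisms generates $P$, either on $G$ or on any other DCN graph with the same metavariables.*

*Proof.* Take the $\ell$ disjoint paths of Lemma 1. Put an independent copy of $\chi$ on each, with the $U_i$ as the confounders along the path. Let all remaining variables be independent fair bits. A time shift permutes the paths and translates their indices, so Lemma 3 gives stationarity and statement 1.

Suppose that a DCN of period $p$ generates $P$. In Lemma 4 choose $L$ to be also a multiple of $\ell$, and put $\kappa=kL/\ell$, with $k$ as in Lemma 1.

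For large $m$, the indices of one path that fall in slices $1,\dots,(m+1)L$ form one long interval and possibly some short intervals near its ends. When $m$ increases by one, the long interval grows by $\kappa$ and the short intervals keep their lengths. By (4), there are $c,\rho>0$ and integers $n_j$ such that

$$a_m=c\,\rho^m\prod_{j=1}^{\ell}\big(8+\cos((n_j+m\kappa)\theta)\big).$$

Put $z=e^{\mathrm i\kappa\theta}$, which is not a root of unity. The product is a Laurent polynomial in $z^m$ in which the coefficient of $z^{\ell m}$ has modulus $2^{-\ell}$. Lemma 4 then says that $z^\ell$ is a root of unity, a contradiction. ∎

**Corollary 1 (Complete criterion).** *All stationary distributions generated on $G$ can be generated by time-invariant mechanisms if and only if $G$ has finite span.*

## 5 Causal Effects Behind a Constant Transition Matrix

The distribution of Theorem 2 is not a Markov chain, and in the model that generates it interventions have no effect. We now turn to Markov chains on the graph $G^*$ of our example, and force the effects themselves to move.

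**Definition 3 (Polynomial dynamics).** A *polynomial relation* is a finite union $\Phi$ of subsets of $[0,1]^d\times[0,1]^d$, each defined by finitely many polynomial equations and non-strict inequalities with rational coefficients. An *orbit* is a sequence $(\xi_t)_{t\in\mathbb Z}$ with $(\xi_{t-1},\xi_t)\in\Phi$ for all $t$.

In a DCN on $G^*$, let $Y_t(x)$ be the value given by the equation of $Y_t$ when $X_t=x$. The *response function* $Y_t(\cdot)$ depends only on the noise of $Y_t$ and its two confounders, and

$$P(Y_t=y\mid do(X_t=x))=\Pr(Y_t(x)=y).$$

We think of $x$ as a question and of $Y_t(x)$ as the answer of day $t$. The control room will cross-examine consecutive days. The answers will prove that the distributions of the confounders follow an orbit, while revealing nothing about the position on that orbit.

The method is borrowed from zero-knowledge proofs with several provers [13], and it uses randomly shifted and masked tables in the manner of [14]. The reduction to elementary equations below is the usual one from universality theorems [15].

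### 5.1 Encoding the Dynamics

Let $\mathcal L$ be a finite list of pairs $(F,c)$, with $F\subseteq\mathbb Z_N\times\mathbb Z_N$ and $c\in[0,1]$ rational. A sequence $(p_t)$ of distributions on $\mathbb Z_N$ is *admissible* if $(p_t\otimes p_{t+1})(F)=c$ for all $t$ and all $(F,c)\in\mathcal L$.

**Lemma 5.** *From $\Phi$ one can compute $N\ge2$, a list $\mathcal L$ and a set $A\subseteq\mathbb Z_N$ such that:*

1. *Every orbit yields an admissible sequence, and every admissible sequence yields an orbit, with $p_t(A)=(1+\xi_{t,1})/4$. Both passages preserve periods.*
2. *$\mathbb Z_N$ is covered by sets $E$, each contained in $A$ or disjoint from $A$, such that $\mathbb Z_N\times E$ occurs in $\mathcal L$.*

*Proof.* We add auxiliary coordinates in $[0,1]$ so that the orbit condition becomes a finite system of equations of the forms

$$\xi_{t,i}=c,\qquad \xi_{t,i}+\xi_{t,j}=\xi_{t,k}\ \ (i\ne j),\qquad \xi_{t-1,i}\,\xi_{t,j}=\xi_{t,k},\tag{7}$$

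imposed for all $t$, with $c\in[0,1]$ rational. The third form with $\xi_{t,j}=1$ provides delayed and advanced copies of a coordinate, and hence also products within one time step.

To handle a union, add selectors $y_j$ with $y_j^2=y_j$ and $\sum_j y_j=1$, and multiply the conditions of the $j$-th set by $y_j$. In each condition, move terms so that both sides have nonnegative coefficients, and scale so that these sum to at most 1 on each side. Give each inequality a slack coordinate. Both sides can now be evaluated by steps (7) without leaving $[0,1]$. Along an orbit, the auxiliary coordinates can be chosen as fixed functions of finitely many neighbouring $\xi_s$, so periods are preserved.

Suppose there are now $n_0$ coordinates. Add three more groups $I_1,I_2,I_3$ of $n_0$ coordinates each, which will be copies of coordinate 1. Put $n=4n_0$ and $N=2n$, and identify $\mathbb Z_N$ as a set with $\{1,\dots,n\}\times\{0,1\}$. Write $E_{ij}=\{(i,1),(j,0)\}$.

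Put the pairs $(\mathbb Z_N\times E_{ii},1/n)$ in $\mathcal L$ for all $i$. They say precisely that

$$p_t(i,1)=\xi_{t,i}/n,\qquad p_t(i,0)=(1-\xi_{t,i})/n$$

for some numbers $\xi_{t,i}\in[0,1]$. Next add $(\mathbb Z_N\times E_{ij},1/n)$ for all $i,j\in\{1\}\cup I_1\cup I_2\cup I_3$. These pairs say that all those coordinates are equal. Finally, express the three kinds of equation in (7) by the pairs

$$\big(\mathbb Z_N\times\{(i,1)\},\ c/n\big),\qquad \big(\mathbb Z_N\times\{(i,1),(j,1),(k,0)\},\ 1/n\big),$$

$$\big((\{(i,1)\}\times\{(j,1)\})\cup(E_{ii}\times\{(k,0)\}),\ 1/n^2\big).$$

Let $A=(I_1\times\{0,1\})\cup(I_2\times\{1\})$. Then $p_t(A)=(1+\xi_{t,1})/4$, which proves statement 1.

The set $A$ is the union of the $E_{ij}$ with $i\in I_1\cup I_2$ and $j\in I_1$. Its complement is the union of the $E_{ij}$ with $i\in I_3$ and $j\in I_2$, and of the $E_{ii}$ with $i\notin I_1\cup I_2$. This proves statement 2. ∎

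### 5.2 The Control Room

A *test* asks at most three questions on consecutive days, each determined by the previous answers, and prescribes a rational distribution for the sequence of answers. Response functions *pass* the test if their answers have this distribution for every starting day. We reserve one extra question and one extra answer, both called *blank*.

**Lemma 6.** *From a finite nonempty list of tests one can compute an irreducible aperiodic rational transition matrix $T$ such that:*

1. *If a DCN on $G^*$ generates $T$, then its response functions pass all tests.*
2. *Let $Y_t(x)=f(x,\lambda_t,\lambda_{t+1})$, where the $\lambda_t$ are independent. If these responses pass all tests and answer blank to blank, then time-invariant mechanisms for $Z$ and $X$ complete them to a DCN that generates $T$ and has a unique solution.*

*Proof.* A value of $Z$ is either *idle*, or a test together with the answers received so far. When $Z$ is idle, $X$ and $Y$ are blank. The next day is then idle with probability $1/2$, and otherwise it starts a uniformly chosen test.

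During a test, $X$ is the next question, and $Y$ has its prescribed conditional distribution given the previous answers. The next value of $Z$ records the answer, or is idle if the test is over. Let $T$ be the resulting matrix on the triples $(z,x,y)$ reachable from the idle triple. All of them lead back to the idle triple, which has a loop, so $T$ is irreducible and aperiodic.

(1) Consider the event that a given test starts on day $t$. It has positive probability. Almost surely, it occurs exactly when $Z_{t-1}$ is idle and the equation of $Z_t$, evaluated at (idle, blank), selects that test. So it is determined by $\mathcal F_{t-2}$ and the noise variables of $Z_{t-1}$ and $Z_t$.

The response functions of days $t,t+1,t+2$ use other unobserved variables, all of date at least $t-1$. They are therefore independent of the event. On the event, the observed answers are their answers and have the prescribed distribution. Hence they pass the test.

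(2) Let the noise of $Z_t$ propose either idling or a test, with the probabilities above. The proposal is used only if $Z_{t-1}$ is idle. An answer of prescribed probability zero ends a test. After three consecutive proposals to idle, $Z$ is idle whatever happened before. Such runs almost surely occur arbitrarily far in the past. So the equations have a unique solution, in which slice $t$ depends only on unobserved variables of date at most $t$.

If $Z_{t-1}$ is idle then $Y_{t-1}$ is blank, so the history up to day $t-1$ does not involve $\lambda_t,\lambda_{t+1},\dots$. A test started on day $t$ thus has its prescribed distribution given that history. It follows that the observed process is a Markov chain with matrix $T$. ∎

### 5.3 The Tests

**Lemma 7.** *From $N$, $\mathcal L$ and $A$ as in Lemma 5 one can compute a list of tests, with a distinguished question $x^*$, such that:*

1. *If the response functions of a DCN on $G^*$ pass all tests, then $\Pr(Y_t(x^*)=1)=p_t(A)$ for an admissible sequence that has every period of the DCN.*
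2. *For every admissible sequence there are responses as in Lemma 6(2) that pass all tests and satisfy $\Pr(Y_t(x^*)=1)=p_t(A)$. The $\lambda_t$ have a finite domain, and their distribution depends on $t$ only through $p_t$.*

*Proof.* We begin with the intended responses and statement 2. All arithmetic is modulo $N$. Let $\Gamma=\mathbb Z_N^2$, with coordinate maps $\pi_1,\pi_2$. For $\varphi,a\in\mathbb Z_N^\Gamma$ write $\langle\varphi,a\rangle=\sum_\gamma\varphi(\gamma)a(\gamma)$, and let $e_\gamma$ be the unit vector at $\gamma$.

*The confounders.* The confounder of $Y_{t-1}$ and $Y_t$ is $\lambda_t=(J_t,\sigma_t,\tau_t,a_t^0)$. Its entries are independent. The entry $J_t$ has distribution $p_t$, while $\sigma_t\in\mathbb Z_N$, $\tau_t\in\Gamma$ and $a^0_t\in\mathbb Z_N^\Gamma$ are uniform. Define

$$a_t^1=a_t^0+e_{(J_t,\sigma_t)},\qquad b_t^k(\gamma)=a_t^k(\gamma-\tau_t)\quad(k=0,1).$$

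We call $a^0,a^1,b^0,b^1,\tau$ the *items*. The *bundles* are $B_0=(a^0,b^0,\tau)$, $B_1=(a^1,b^1,\tau)$ and $B_2=(b^0,b^1)$.

*The questions.* Besides blank, there are four kinds of question. Their intended answers on day $t$ are as follows.

- $\mathrm{in}(\text{item})$ returns that item of $\lambda_t$.
- $\mathrm{out}(\text{bundle})$ returns that bundle of $\lambda_{t+1}$.
- $x^*$ returns $1_A(J_t)$.
- $\mathrm{mid}(F)$ returns $(m,o,g,h)$, where $m=J_t+\sigma_{t+1}$, $o=1_F(J_t,J_{t+1})$, and $g,h$ are defined by the case $k=0$ of

$$g+km=\langle\pi_1,a_t^k\rangle+\langle\pi_2,a_{t+1}^k\rangle,\qquad h+ko=\langle\varphi_m,a_{t+1}^k\rangle.\tag{8}$$

Here $\varphi_m(j,\sigma)=1_F(m-\sigma,j)$. By the definition of $a^1$, equations (8) also hold for $k=1$.

*The tests.* There are three families.

(a) For each bundle and each of its items, ask $\mathrm{out}(\text{bundle})$ and then $\mathrm{in}(\text{item})$. The two answers must agree on the item. For $B_k$ with $k\in\{0,1\}$, we prescribe that $a^k$ and $\tau$ are independent and uniform and that $b^k$ is the translate of $a^k$ by $\tau$. For $B_2$, we prescribe that $b^1=b^0+e_\gamma$, with $b^0$ and $\gamma$ independent and uniform.

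(b) For each $(F,c)\in\mathcal L$ and $k\in\{0,1\}$, ask $\mathrm{out}(B_k)$, then $\mathrm{mid}(F)$, then $\mathrm{in}(a^k)$. Write the answers as $(a_t^k,b_t^k,\tau_t)$, $(m,o,g,h)$ and $a_{t+1}^k$. We prescribe that $a_t^k,\tau_t,a_{t+1}^k,m,o$ are independent, that the first four are uniform, and that $o$ is a bit with $\Pr(o=1)=c$. The remaining entries are determined by translation and by (8).

(c) For each set $E$ of Lemma 5(2), ask $\mathrm{mid}(\mathbb Z_N\times E)$, and prescribe the distribution that this answer has in (b) for $k=0$. If $o=1$, ask $x^*$ on the next day. The answer must be 1 if $E\subseteq A$, and 0 otherwise.

These prescriptions do not refer to $(p_t)$. The intended responses pass (a) and (c) directly from the definitions. For (b), note that for each fixed $k$ the vector $a_t^k$ is uniform and independent of $(J_t,\sigma_t,\tau_t)$. Also, $\sigma_{t+1}$ makes $m$ uniform and independent of $(J_t,J_{t+1})$, and admissibility gives $\Pr(o=1)=c$. This proves statement 2.

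*Arbitrary responses.* Now take any DCN on $G^*$ that passes the tests. *Define* the items of day $t$ as the random variables $Y_t(\mathrm{in}(\text{item}))$. All statements below hold almost surely.

By (a), the answers of day $t-1$ to the out questions list these same items. Also by (a), each $b_t^k$ is the translate of $a_t^k$ by $\tau_t$, and $b_t^1-b_t^0$ is a unit vector. Hence

$$a_t^1-a_t^0=e_{(J_t,\sigma_t)}$$

for a unique random pair $(J_t,\sigma_t)$. Let $p_t$ be the distribution of $J_t$. Since $J_t$ is a fixed function of $Y_t(\cdot)$, the sequence $(p_t)$ has every period of the DCN.

The variable $J_t$ is also a function of $Y_{t-1}(\cdot)$, whereas $J_{t+1}$ is a function of $Y_{t+1}(\cdot)$. These two response functions share no unobserved variable. So $J_t$ and $J_{t+1}$ are independent.

The tests (b) for $k=0$ and $k=1$ put the same question to the middle day. Hence the single random variable $Y_t(\mathrm{mid}(F))=(m,o,g,h)$ satisfies (8) for both values of $k$. Subtracting one case from the other gives

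$$m=J_t+\sigma_{t+1},\qquad o=\varphi_m(J_{t+1},\sigma_{t+1})=1_F(J_t,J_{t+1}).$$

Therefore $(p_t\otimes p_{t+1})(F)=\Pr(o=1)=c$, and the sequence is admissible.

Finally, (c) gives $Y_{t+1}(x^*)=1_A(J_{t+1})$ whenever $J_{t+1}\in E$. The sets $E$ cover $\mathbb Z_N$, so $\Pr(Y_{t+1}(x^*)=1)=p_{t+1}(A)$. ∎

**Theorem 3 (Universality).** *From a polynomial relation $\Phi$ one can compute finite domains for $Z,X,Y$, an action $x^*$, and an irreducible aperiodic rational transition matrix $T$ such that:*

1. *For every DCN on $G^*$ that generates $T$, there is an orbit $\xi$ of $\Phi$ with*
$$P(Y_t=1\mid do(X_t=x^*))=\frac{1+\xi_{t,1}}4\qquad\text{for all }t.$$
*If the DCN has period $p$, so does the orbit.*
2. *Every orbit arises in this way, from a DCN with finite unobserved domains and a unique solution. If the orbit has period $p$, so does the DCN.*

*Proof.* Apply Lemma 5 to $\Phi$, Lemma 7 to the result, and Lemma 6 to the resulting tests. Statement 1 follows from Lemmas 6(1), 7(1) and 5(1). Statement 2 follows from Lemmas 5(1), 7(2) and 6(2). ∎

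In this construction the signal plan is a function of the state of the control room. On $G^*$ some restriction of this kind is unavoidable. If $x^*$ had positive probability in every state, adjusting for $Z_t$ would express its effect in terms of $T$, and the effect would be constant.

### 5.4 Undecidability

**Theorem 4.** *Consider irreducible aperiodic rational transition matrices $T$ that are generated by at least one DCN on $G^*$.*

1. *No algorithm, given $T$ and $x^*$, computes with error less than $1/8$ the supremum of $P(Y_0=1\mid do(X_0=x^*))$ over the DCNs on $G^*$ that generate $T$. Nor can any algorithm decide whether $T$ determines this effect.*
2. *No algorithm decides whether $T$ is generated on $G^*$ by periodic mechanisms.*

*Proof.* It is undecidable whether a two-counter machine started with empty counters halts [16]. We may assume that it never returns to its start state. Encode the control state by a unit vector whose first coordinate indicates the start state, and encode a counter value $n$ by $y=2^{-n}$.

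An increment is $y'=y/2$. A conditional decrement is the union of the case $y=y'=1$ and the case $y\le1/2$, $y'=2y$. The steps of the machine thus form a polynomial relation, in which the halting state has no successor.

(1) Add a waiting configuration, which may be followed by itself or by the initial configuration. Waiting forever is an orbit. An orbit that visits the start state exists if and only if the machine runs forever. By Theorem 3, the set of possible values of the effect is $\{1/4\}$ if the machine halts, and $\{1/4,1/2\}$ otherwise.

(2) Instead, add two coordinates describing a point on a circle, and rotate this point by $\theta$ at each step of the machine. Let the halting state be followed by the initial configuration, with the point reset to a fixed rational position. There is always an infinite forward trajectory. Since the relation is compact, a limit of shifts of this trajectory is an orbit, so $T$ is generated by some DCN.

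If the machine halts, there is a periodic orbit. Conversely, a periodic orbit must contain a reset, because $\theta/\pi$ is irrational. After the reset it follows the true computation, and by periodicity it reaches another reset. So the machine halts. Theorem 3 completes the proof. ∎

## 6 Examples

We illustrate Theorem 3 on the road of the introduction. Write $\varepsilon_t=P(Y_t=1\mid do(X_t=x^*))$.

First let $\Phi$ permute the seven unit vectors of $[0,1]^7$ cyclically. The records of the control room form a stationary aperiodic Markov chain, so their distribution does not distinguish between days of the week. Nevertheless, in every DCN on $G^*$ that generates them, $\varepsilon_t=1/2$ on one fixed day of the week and $\varepsilon_t=1/4$ on the other six. Any of the seven days can be the special one.

Next let $\Phi$ be the rotation by $\theta$ of the circle with centre $(1/2,1/2)$ and radius $1/2$. Its matrix has the rational entries $3/5$ and $\pm4/5$. The effects compatible with $T$ are exactly the sequences

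$$\varepsilon_t=\frac38+\frac18\cos(t\theta+\phi),\qquad\phi\in[0,2\pi),$$

and none of them is periodic. For $\phi=0$ the first values are:

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\varepsilon_t$ | 0.500 | 0.450 | 0.340 | 0.258 | 0.270 | 0.366 | 0.469 |

This example also bears on transportability. Two roads with the same graph and the same transition matrix may have different phases, so an effect measured on one does not carry over to the other. On a single road, however, the effects on two consecutive days determine $\phi$, and with it the effect on every other day.

## 7 Conclusions and Future Work

Finite dynamic time span is exactly the condition under which stationary data generated on a graph can always be attributed to time-invariant mechanisms. Without it, time-invariance of the mechanisms is an additional assumption that stationary data can refute. The data can even dictate how the causal effects change over time.

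Three questions remain open. The distribution of Theorem 2 is not Markov, and we have not characterized the graphs on which every Markov chain that can be generated has time-invariant mechanisms. The matrices of Theorem 3 have zero entries, and it would be useful to know how much of the result survives for strictly positive matrices when the action itself is confounded. Finally, Theorem 4 concerns mechanisms of unspecified period, and we do not know whether the existence of time-invariant mechanisms is decidable.
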